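# SaLT: The Exact Price of Drifting Constraints in Safe Data Collection for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe data collection for policy evaluation in tabular Markov decision processes (MDPs) when the quantity that defines safety changes over time. Rewards are stationary, so the value of the target policy is well defined, but the constraint values may change arbitrarily between episodes. After every episode, the cumulative constraint value of the behavior policies must be at least a $1-\alpha$ fraction of that of a baseline. We compare the mean squared error (MSE) of an algorithm with that of the best fixed behavior policy meeting the same requirement in hindsight. In the worst case over MDPs, risk levels and confidence levels, the optimal asymptotic ratio is exactly $4/3$ when the number of episodes is known. It is exactly $\frac43+\frac14\ln\Gamma$ when that number is known only up to a factor $\Gamma$. With no knowledge of it, the optimal ratio grows as $\frac14\ln(1/\alpha)$. The lower bounds hold in a bandit with three actions. They are matched in every finite-horizon MDP with known transitions by an algorithm, SaLT, that knows neither the reward variances nor the constraint values.

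## 1 Introduction

A new policy is usually evaluated in a controlled deployment before it is released. The accuracy of the evaluation depends on which behavior policies gather the data (Antos et al., 2008; Carpentier and Munos, 2011; Mukherjee et al., 2022), and those policies must often respect a guardrail (Zhu and Kveton, 2021; Wan et al., 2022).

Mukherjee, Hanna and Nowak (2024) formulated this problem for tabular MDPs. Two features of their model matter here. First, the guardrail is stated in terms of a *constraint value*, a signal separate from the reward. Second, it must hold after every episode. Their algorithm, SaVeR, runs an estimate of the minimum-variance behavior policy while a safety budget is nonnegative, and falls back on a baseline otherwise.

Separating the two signals raises a question that does not seem to have been asked. Rewards must be stationary, or there is no value to estimate. Nothing requires the same of the constraint values. A platform may measure a stable click rate while guarding its revenue, which moves with prices from day to day. We therefore ask:

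> *1) If the constraint values change arbitrarily, how much larger must the MSE of a safe algorithm be than that of the best safe behavior policy chosen in hindsight?*
>
> *2) How does the answer depend on knowing when data collection will stop?*

A factor of $1/\alpha$ is easy to obtain, since it is always safe to deviate from the baseline with probability $\alpha$. General methods for adversarial constraints guarantee a factor of the same order in the worst case (Castiglioni et al., 2022). We show that the true factor is a small constant. Further related work is discussed in Appendix A.1.

We make three contributions.

**(1)** Suppose the number of episodes is known up to a factor $\Gamma\ge1$. We prove that no safe algorithm can guarantee, for all risk and confidence levels, a ratio below
$$R_\Gamma:=\tfrac43+\tfrac14\ln\Gamma .$$
We also show that switching between the minimum-variance policy and the baseline can lose a factor of order $1/\alpha$.

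**(2)** We introduce **Sa**fe **L**evel **T**racking (SaLT). Its ratio is arbitrarily close to $R_\Gamma$ in every finite-horizon MDP, tree-structured or not, and for every $\alpha$.

**(3)** When nothing is known about the number of episodes, we determine the optimal ratio up to an additive constant. It is unbounded as $\alpha\to0$.

## 2 Preliminaries

We consider a finite MDP with $L$ levels, one starting state and known transitions. A state may be reachable along several paths. Let $\mathcal I$ be the set of state-action pairs that some policy can reach.

The *occupancy* $w\in[0,1]^{\mathcal I}$ of a policy lists the probabilities of visiting each pair in an episode. Occupancies form a polytope $\mathcal W$, and each is realized by a Markov policy (Altman, 1999), so we identify policies with occupancies. We write $d$, $w^0$ and $w^u$ for the target policy $\pi$, the baseline $\pi_0$ and the uniform policy. All entries of $w^u$ are positive, and $w^u_{\min}$ is the smallest.

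**Rewards.** A visit to pair $i$ yields an independent $\mathcal N(\mu_i,\sigma_i^2)$ reward, with unknown $\mu_i\in[0,1]$ and $\sigma_i>0$. We wish to estimate $V^\pi=\langle d,\mu\rangle$. With $N_i$ samples of each pair, the certainty-equivalence estimator $\langle d,\widehat\mu\rangle$ has MSE $\mathcal V(N)$, where
$$\mathcal V(w)=\sum_{i:\,d_i>0}\frac{d_i^2\sigma_i^2}{w_i}.$$
Let $\mathcal V_{\min}=\min_{\mathcal W}\mathcal V$. We call $J(w)=\mathcal V_{\min}/\mathcal V(w)$ the *precision level* of $w$, or simply its *level*. It lies in $[0,1]$ on $\mathcal W$. By Cauchy–Schwarz, $1/\mathcal V(w)$ is the minimum of $\sum_i\theta_i^2w_i/(d_i\sigma_i)^2$ over probability vectors $\theta$ on $\{i:d_i>0\}$. Hence $J$ is continuous, concave, nondecreasing and positively homogeneous on $\mathbb R_+^{\mathcal I}$.

**Constraint values.** The mean constraint values in episode $k$ form a table
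$$c_k\in\mathcal C:=\{c\in[0,1/L]^{\mathcal I}:\langle c,w^0\rangle\ge v_0\},$$
where $v_0\in(0,1]$ is known. The sequence $c=(c_k)$ is unknown and arbitrary, and is fixed before the interaction. A visit to $i$ reveals $c_k(i)$ plus noise. The noise has mean zero and variance at most one, and is independent of everything else.

Fix a risk parameter $\alpha\in(0,1]$. An algorithm deploying $w_1,w_2,\dots$ is *$\delta$-safe* if, in every environment, with probability at least $1-\delta$,
$$\sum_{j\le k}\langle c_j,w_j\rangle\ \ge\ (1-\alpha)\sum_{j\le k}\langle c_j,w^0\rangle\qquad\text{for all }k. \tag{1}$$
For constant $c_k$ this is the constraint of Mukherjee et al. (2024). Put $B=1/(\alpha v_0)$ and define the *surplus*
$$g_c(w)=B\,\langle c,\,w-(1-\alpha)w^0\rangle,\qquad g_k=g_{c_k}.$$
Then $|g_c|\le B$ on $\mathcal W$ and $g_c(w^0)\ge1$. Constraint (1) reads $\sum_{j\le k}g_j(w_j)\ge0$.

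**The safe oracle.** The oracle knows $\sigma$, the whole sequence $c$ and the number of episodes $K$. It picks the best fixed policy obeying (1), and its loss is
$$\mathcal L_K^*=\min\Big\{\mathcal V(w)/K:\ w\in\mathcal W,\ \sum_{j\le k}g_j(w)\ge0\ \text{ for all }k\le K\Big\}. \tag{2}$$
When $c_k$ is constant, restricting to fixed policies loses nothing, because the average of a safe schedule is safe and has the same expected counts. The oracle's level is always at least $\alpha$, since $\alpha w+(1-\alpha)w^0$ is safe for every $w$.

**Competitive ratio.** The algorithm is told $K_0$ and $\Gamma$. It runs for $\lfloor\Gamma K_0\rfloor$ episodes and reports an estimate after each one. Let $\mathcal L_K$ be its MSE after $K$ episodes. For a given MDP and variances, its *ratio* is
$$\limsup_{K_0\to\infty}\ \sup_{K_0\le K\le\Gamma K_0}\ \sup_{c,\mu}\ \frac{\mathcal L_K}{\mathcal L_K^*}. \tag{3}$$
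The case $\Gamma=1$ is that of a known number of episodes.

## 3 Lower Bounds

### 3.1 A bandit with three actions

All our lower bounds use the following bandit $\mathcal B$, in which $L=1$ and all reward variances are one. The baseline takes action 0 and the target takes action 1, so $\mathcal V(w)=1/w(1)$. Given *incomes* $e_k$ and *prices* $r_k$ in $[0,1/\alpha]$, set $v_0=1/2$ and
$$c_k(0)=\tfrac12,\qquad c_k(1)=\tfrac12(1+\alpha e_k-\alpha r_k),\qquad c_k(2)=\tfrac12(1+\alpha e_k).$$
The three surpluses are $1$, $1+e_k-r_k$ and $1+e_k$. Action 2 earns safety budget, and action 1 spends it on information.

**Proposition 1.** *Let $\delta\le\alpha$. In $\mathcal B$, any $\delta$-safe algorithm that uses only the baseline and the minimum-variance policy outside $o(K)$ episodes has ratio at least $1/(6\alpha)$.*

This is the form of the switching rule in SaVeR. The proof is in Appendix B.

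### 3.2 A lower bound for every algorithm

**Theorem 1 (Lower bound).** *For every $\Gamma\ge1$ and $\varepsilon>0$ there is $\alpha_0>0$ such that, whenever $\alpha,\delta\le\alpha_0$, every $\delta$-safe algorithm has ratio at least $R_\Gamma-\varepsilon$ in $\mathcal B$. This holds for any estimator, and even if $c_k$ is revealed before episode $k$.*

**Discussion.** The loss is not a cost of learning. It comes from having to decide how much of the safety budget to keep. An algorithm that keeps much falls behind if conditions stay as they are. One that keeps little cannot continue if the income stops, whereas the oracle would have chosen a lower level and saved from the start.

**Proof (Overview).** We pass to a continuous-time limit. Let $\Phi(t)$ be the least progress that the algorithm can have made by time $t$, relative to the oracle's level, over all histories. After a nearly worst history we supply a burst of income so large that the past is negligible. We then stop the income and lower the price gradually. Safety turns this into a differential inequality for $\Phi$, and integrating against $\frac23t^{-1/3}$ gives $R_\Gamma$. The full proof is in Appendix B. ∎

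## 4 Agnostic Algorithm for Drifting Constraints

SaLT divides the episodes into windows. A scalar rule chooses a precision level for each window. Inside the window, an online learner seeks the policy with the largest surplus among those attaining that level.

### 4.1 Choosing the level

In round $t$ the rule picks $\ell_t\in[0,1)$. It then sees a concave nonincreasing function $\phi_t:[0,1]\to[-B,B]$ with $\phi_t(0)\ge1$. The value $\phi_t(m)$ represents the best surplus available at level $m$.

The rule keeps only a supporting line at $\ell_t$. That is, it keeps an income $e_t$ and a price $r_t\ge0$ with
$$\phi_t(m)\le e_t-r_tm\ \text{ for all }m,\qquad \phi_t(\ell_t)=e_t-r_t\ell_t .$$
Write $E_t=\sum_{s\le t}e_s$ and $Q_t=\sum_{s\le t}r_s$.

Fix a tolerance $\zeta\in(0,1/8)$ and integers $t_0,T\ge1$. Put $D=2B/\zeta$ and $\Delta=D^3/\zeta$. The rule follows the curve
$$F(t)=\rho\,\min\{t^{4/3}T^{-1/3},\,t\},\qquad \rho=(1-\zeta)/R_\Gamma,\qquad t\le\Gamma T. \tag{4}$$
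It plays $\ell_t=0$ for $t\le t_0$. For $t\ge t_0$ it computes
$$p_t=\max\Big\{1,\max_{t_0\le s\le t}\frac{Q_s}{E_s}\Big\},\qquad X_t=\frac{F(t_0)}{p_{t_0}}+\sum_{s\le t}\ell_s,\qquad z_t=p_tX_t-F(t).$$
Here $1/p_t$ bounds every constant level that has been affordable so far, and $z_t$ measures the rule's lead over the curve. For $t>t_0$ it plays
$$\ell_t=\frac{F(t)-F(t-1)}{p_{t-1}}\Big(1-\frac{z_{t-1}}{\Delta}\Big)_+ . \tag{5}$$

**Lemma 1 (Level tracking).** *There is a constant $C$, depending only on $B$ and $\zeta$, such that for every sequence $(\phi_t)$ and every $t\le\Gamma T$:*

*(i) $\sum_{s\le t}\phi_s(\ell_s)\ge-C$.*

*(ii) If $m\in[0,1]$ satisfies $\sum_{s\le u}\phi_s(m)\ge0$ for all $t_0\le u\le t$, then $\sum_{s\le t}\ell_s\ge mF(t)-t_0$.*

The proof is in Appendix C.

### 4.2 The algorithm

The constants $n_0,n,k_0,t_0$ are fixed in Appendix D. Let $\gamma=\zeta/B$ and $T=\lfloor(K_0-k_0)/n\rfloor$.

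**Algorithm 1: Safe Level Tracking (SaLT)**

1. Run $\pi_0$ for $k_0$ episodes.
2. For $t=1,\dots,\lfloor\Gamma T\rfloor$, obtain $\ell_t$ from the rule and run a window of $n$ episodes:
   - In episode $k$, choose $y_k\in\mathcal W$ as described next and deploy
   $$w_k=(1-3\zeta-\gamma)\,y_k+3\zeta\,w^0+\gamma\,w^u. \tag{6}$$
   Let $\widehat c_k(i)$ be the observed constraint value divided by $w_k(i)$ if pair $i$ is visited, and $0$ otherwise.
   - The first $n_0$ episodes are a *pilot* with $y_k=w^u$. Define $\widehat J$ like $J$, using the sample variances of this pilot's rewards (or $1$ for a pair with fewer than two samples). Let $\mathcal K_t=\{w\in\mathcal W:\widehat J(w)\ge\ell_t\}$.
   - In the remaining episodes, start from any point of $\mathcal K_t$ and let $y_{k+1}$ be the Euclidean projection of $y_k+\widehat c_k/\sqrt n$ onto $\mathcal K_t$.
   - Let $\widetilde c_t$ be the Euclidean projection onto $\mathcal C$ of the window's average of $\widehat c_k$. Give the rule the function
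   $$\phi_t(m)=\max\{g_{\widetilde c_t}(w):w\in\mathcal W,\ \widehat J(w)\ge m\}.$$
3. Run $\pi_0$ in any remaining episodes.
4. At any time, report $\langle d,\widehat\mu\rangle$. Here $\widehat\mu_i$ averages the rewards of pair $i$ in the non-pilot episodes of completed windows, and is $0$ if there are none.

Since $\widehat J$ is concave and $\widetilde c_t\in\mathcal C$, each $\phi_t$ has the properties required in Section 4.1. All the optimization problems above are convex.

**Theorem 2 (Upper bound).** *Fix an MDP, $\alpha$, $v_0$, $\delta\in(0,1)$, $\Gamma\ge1$ and $\varepsilon>0$. The constants of SaLT can be chosen, independently of $\mu$, $\sigma$, $c$ and $K_0$, so that it is $\delta$-safe for every $K_0$ and has ratio at most $R_\Gamma+\varepsilon$.*

**Discussion.** Theorems 1 and 2 together show that $R_\Gamma$ is the best constant valid for all instances. With a known number of episodes, arbitrary drift increases the MSE by at most one third in the limit, however small $\alpha$ is and however large the MDP is. Each doubling of the uncertainty about the stopping time adds exactly $\frac14\ln2$ to the optimal ratio.

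**Proof (Overview).** The rule spends budget in two ways. Keeping pace with $F$ uses a fraction $F'(s)$ of the income that arrives at time $s$. Later increases of $p_t$ charge that income again. However, these increases also lower the oracle's level, so the rule can slow down. If it moves at a fraction $h$ of full speed, the extra charge is proportional to $h(1-h)\le\frac14$. A unit of income from time $s$ is therefore charged at most
$$F'(s)+\frac14\int_s^{\Gamma T}\frac{F'(u)^2}{F(u)}\,du ,$$
up to small errors. The exponent $4/3$ in (4) makes this equal to $\rho R_\Gamma$ for every $s<T$. The baseline weight in (6) pays for estimation errors. The full proof is in Appendices C and D. ∎

## 5 Extension to an Unknown Number of Episodes

Suppose now that the algorithm runs forever and is told nothing about $K$. Its *anytime ratio* is $\limsup_{K\to\infty}\sup_{c,\mu}\mathcal L_K/\mathcal L_K^*$.

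Let $\lambda(x)$ solve $\lambda e^\lambda=x$, so that $\lambda(x)=\ln x-\ln\ln x+o(1)$ as $x\to\infty$. We run SaLT with no last window and replace (4) by
$$F(t)=\rho t,\qquad \rho=\frac{1-\zeta}{2+\lambda(B)/4}. \tag{7}$$

**Theorem 3.** *(a) In every MDP and for every $\delta,\varepsilon>0$, SaLT with (7) and suitable constants is $\delta$-safe and has anytime ratio at most $\frac14\lambda\big(1/(\alpha v_0)\big)+2+\varepsilon$.*

*(b) If $\delta\le\alpha$, every $\delta$-safe algorithm has anytime ratio at least $\frac14\lambda(1/\alpha)$ in $\mathcal B$.*

**Discussion.** For $v_0=1/2$ and $\delta\le\alpha$, the optimal anytime ratio is therefore
$$\tfrac14\big(\ln(1/\alpha)-\ln\ln(1/\alpha)\big)+O(1)\qquad\text{as }\alpha\to0.$$
It is finite because the baseline's own surplus eventually outweighs any earlier savings. Part (a) is proved in Appendices C and D, and part (b) in Appendix B.

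## 6 Conclusions

We determined the price of arbitrarily changing constraint values in safe data collection for policy evaluation. It is $4/3$ for a known number of episodes, and it grows by one quarter of the logarithm of the uncertainty in that number.

Our safety guarantee holds at every sample size, but the MSE guarantees are asymptotic. The number of episodes they require depends on the MDP and on $\alpha$, and we have not optimized it. The exact ratio at a fixed $\alpha$, unknown transitions and several simultaneous constraints are not treated here.

## A Appendix

### A.1 Related Works

Constraint (1) goes back to conservative bandits (Wu et al., 2016), where it is imposed on the reward being maximized. Safe data collection for evaluation is studied by Zhu and Kveton (2021), Wan et al. (2022), Mukherjee et al. (2024) and Chen et al. (2025), all with stationary constraints. Chen et al. (2026) design behavior policies that are robust to adversarial transitions.

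Under adversarial long-term constraints, vanishing regret is impossible in general (Mannor et al., 2009). Castiglioni et al. (2022) obtain a fraction $\eta/(1+\eta)$ of the optimum, where $\eta$ is a feasibility margin; see also Bernasconi et al. (2024). Their result allows adversarial rewards and a comparator that is feasible only on average. In our problem the margin can be as small as $\alpha v_0$, so the resulting ratio is of order $1/(\alpha v_0)$.

Immorlica et al. (2022) obtain logarithmic ratios for bandits with knapsacks. The closest work in spirit is that of Fikioris and Tardos (2023), who show that approximately stationary rewards and consumptions permit much better ratios. Both works assume nonnegative consumption and a total budget given in advance. Our budget is earned online, at a rate that depends on both the drift and the policy.

Other works obtain sublinear regret by requiring the comparator to be feasible on every short window (Liakopoulos et al., 2019), by making it follow a given spending plan (Stradi et al., 2025), or when the total deviation from stationarity is sublinear (Stradi et al., 2026). Our drift is unrestricted, and our comparator obeys exactly the constraint imposed on the algorithm.

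We borrow several ideas. Spending only what is needed to protect a ratio, and using steadily improving prices in a lower bound, come from one-way trading (El-Yaniv et al., 2001). The slow feedback in (5) resembles budget pacing (Balseiro and Gur, 2019). Online learning over occupancies with importance weights follows Zimin and Neu (2013).

### A.2 Previous Results and Probability Tools

**Van Trees inequality** (Gill and Levit, 1995). Let $\theta\in[0,1]$ have a smooth prior density that vanishes at the endpoints and has Fisher information $I_0$. If the data come from a regular family with Fisher information $I(\theta)$, every estimator satisfies $\mathbb E(\widehat\theta-\theta)^2\ge1/(\mathbb EI(\theta)+I_0)$.

**Online gradient ascent** (Zinkevich, 2003). Let $\mathcal K$ be compact and convex with diameter $\operatorname{diam}\mathcal K$. Let $y_1\in\mathcal K$, and let $y_{k+1}$ be the projection of $y_k+\eta a_k$ onto $\mathcal K$. Then for all $w\in\mathcal K$,
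$$\sum_k\langle a_k,w-y_k\rangle\le\frac{(\operatorname{diam}\mathcal K)^2}{2\eta}+\frac\eta2\sum_k\|a_k\|^2 .$$

We also use Hoeffding's lemma and the inequalities of Azuma and Ville.

## B Proofs of the Lower Bounds

We begin with two inequalities for $\mathcal B$. Give $\mu_1$ the prior density $30\mu^2(1-\mu)^2$, whose Fisher information is $40$, and fix the other reward means. Let $M_k$ be the expected number of uses of action 1 in the first $k$ episodes under this prior. It depends only on $c_1,\dots,c_k$.

The score for $\mu_1$ is the sum of the centered rewards of action 1. This is a martingale, so the average Fisher information after $K$ episodes is $M_K$. By van Trees, $\sup_\mu\mathcal L_K\ge1/(M_K+40)$.

Suppose $m\in(0,1]$ satisfies $m\sum_{j\le k}r_j\le\sum_{j\le k}e_j$ for all $k\le K$. Then taking action 1 with probability $m$ and action 2 otherwise is safe, so $\mathcal L_K^*\le1/(Km)$. Hence
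$$\sup_\mu\mathcal L_K/\mathcal L_K^*\le1/\rho\quad\Longrightarrow\quad M_K\ge\rho Km-40. \tag{8}$$

Next, $-r_k\le g_k(w)\le1+e_k-r_kw(1)$ for every $w$. Taking the expectation of the total surplus of a $\delta$-safe algorithm gives
$$\sum_{k\le K}r_k(M_k-M_{k-1})\le\sum_{k\le K}e_k+K\big(1+\delta\max_k r_k\big). \tag{9}$$

### B.1 Proof of Proposition 1

Take $e_k=1/(2\alpha)$ and $r_k=1/\alpha$. Level $1/2$ is safe, so $\mathcal L_K^*\le2/K$. The minimum-variance policy takes action 1, whose surplus is $1-1/(2\alpha)$. The algorithm's expected total surplus is thus $K-M_K/(2\alpha)+o(K)$, and safety makes it at least $-\delta K/(2\alpha)$. So $M_K\le(3\alpha+o(1))K$, and van Trees gives the claim. ∎

### B.2 Proof of Theorem 1

Suppose the theorem fails. Then there are $\rho>1/R_\Gamma$, sequences $\alpha_j,\delta_j\to0$, and $\delta_j$-safe algorithms with ratio below $1/\rho$. Choose $K_j\to\infty$ such that the $j$-th algorithm, told $K_0=K_j$, has $\mathcal L_K/\mathcal L_K^*\le1/\rho$ for all $c$, $\mu$ and $K\in[K_j,\Gamma K_j]$.

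**Step 1 (A continuous-time strategy).** An *input* is a pair $\omega=(e,r)$ of bounded nonnegative measurable functions on $[0,\Gamma]$. Call $m\in(0,1]$ *affordable up to $t$* if $m\int_0^ur\le\int_0^ue$ for all $u\le t$.

Given $\omega$, run the $j$-th algorithm with $e_k$ and $r_k$ equal to $\alpha_j^{-1/2}$ times the averages of $e$ and $r$ over $[(k-1)/K_j,k/K_j]$. These numbers lie in $[0,1/\alpha_j]$ for large $j$. Let $X^j_\omega$ interpolate $k/K_j\mapsto M_k/K_j$ linearly and be constant after the last grid point. It starts at zero, is nondecreasing and is 1-Lipschitz.

Such functions form a compact set in the uniform norm. Fix a nonprincipal ultrafilter on the indices $j$, and let $X_\omega$ be the limit along it. The limit has three properties:

- (P1) The restriction of $X_\omega$ to $[0,t]$ depends only on the restriction of $\omega$ to $[0,t]$.
- (P2) $\int_0^\Gamma r\,dX_\omega\le\int_0^\Gamma e$.
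- (P3) $X_\omega(t)\ge\rho tm$ whenever $t\in[1,\Gamma]$ and $m$ is affordable up to $t$.

Property (P1) is inherited from $M_k$. Property (P3) follows from (8) at $K=\lfloor tK_j\rfloor$. For (P2), inequality (9) gives
$$\int_0^\Gamma r\,dX^j_\omega\le\int_0^\Gamma e+\Gamma\big(\sqrt{\alpha_j}+\delta_j\|r\|_\infty\big).$$
This passes to the limit, because uniform convergence of 1-Lipschitz functions implies weak-$*$ convergence of their derivatives.

**Step 2 (Worst-case progress).** Define
$$\Phi(t)=\inf\{X_\omega(t)/m:\ \omega\text{ is an input and }m\text{ is affordable up to }t\}.$$
The function $\Phi$ is nondecreasing. Taking $r=0$ and $m=1$ shows that $0\le\Phi(t)\le t$. By (P3), $\Phi(t)\ge\rho t$ on $[1,\Gamma]$.

**Step 3 (A burst of income, then falling prices).** Fix $0\le s<t\le\Gamma$. Let $H$ be concave and nondecreasing on $[s,\Gamma]$ and linear on $[s,t]$, with $H(s)=0$ and $H(t)=1$. Write its right derivative as $H'(u)=\nu((u,\Gamma])$. Then $\nu$ is a nonnegative measure on $[t,\Gamma]$ of total mass $1/(t-s)$. We claim that
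$$\int\frac{\Phi}{H}\,d\nu-\frac{\Phi(s)}{t-s}\le1. \tag{10}$$

Take $\eta>0$, an input, and a level $m$ affordable up to $s$ with $X_\omega(s)/m\le\Phi(s)+\eta$. For $A>0$, replace the input after time $s$ by
$$e=\frac{A}{t-s}\,\mathbf 1_{(s,t]},\qquad r=\frac AmH'.$$
Let $x=X_\omega/m$ for the new input. By (P1), $x(s)\le\Phi(s)+\eta$.

The level $m$ remains affordable up to $t$. Moreover, for $t\le u'\le u$,
$$\frac{m}{H(u)}\int_0^{u'}r\ \le\ m\int_0^sr+A\frac{H(u')}{H(u)}\ \le\ \int_0^se+A=\int_0^{u'}e .$$
So $m/H(u)$ is affordable up to $u$, and $x(u)\ge\Phi(u)/H(u)$ on $[t,\Gamma]$. By Fubini's theorem and (P2),
$$\int\big(x(u)-x(s)\big)\,\nu(du)=\int_s^\Gamma H'\,dx\le1+\frac1A\int_0^se .$$
Insert the bounds on $x$, let $A\to\infty$ and then let $\eta\to0$. This proves (10).

**Step 4 (A differential inequality).** With $H=1$ on $[t,\Gamma]$, inequality (10) shows that $\Phi$ is 1-Lipschitz.

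For $t<1$, take instead $H(u)=t^{-2/3}\min\{u^{2/3},u^{1/2}\}$ on $[t,\Gamma]$. This is allowed because $2/(3t)\le1/(t-s)$. The measure $d\nu/H$ consists of:

- an atom $\frac1{t-s}-\frac2{3t}$ at $t$;
- the density $\frac2{9u^2}$ on $(t,1)$;
- an atom $\frac16$ at $1$, the density $\frac1{4u^2}$ on $(1,\Gamma)$, and an atom $\frac1{2\Gamma}$ at $\Gamma$.

The last two atoms merge if $\Gamma=1$. Use $\Phi(u)\ge\rho u$ on $[1,\Gamma]$ and let $s\uparrow t$. For almost every $t\in(0,1)$ we obtain
$$\Phi'(t)-\frac{2\Phi(t)}{3t}+\frac29\int_t^1\frac{\Phi(u)}{u^2}\,du+\rho\Big(\frac23+\frac14\ln\Gamma\Big)\le1 .$$

**Step 5 (Integration).** Integrate against the probability density $\frac23t^{-1/3}$ on $(0,1)$. Put $I=\int_0^1t^{-4/3}\Phi(t)\,dt$, which is finite since $\Phi(t)\le t$. By integration by parts and Fubini's theorem, the first three terms contribute
$$\tfrac23\Phi(1)+\tfrac29I,\qquad-\tfrac49I,\qquad\tfrac29I .$$
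Their sum is $\frac23\Phi(1)\ge\frac23\rho$. Hence $\rho R_\Gamma\le1$, a contradiction. ∎

### B.3 Proof of Theorem 3(b)

Let $\kappa=1/\alpha$ and $\lambda=\lambda(\kappa)$, and suppose the anytime ratio is below $1/\rho$. For a large integer $n$, set
$$e_k=r_k=\kappa\ \ (k\le n),\qquad e_k=0,\quad r_k=\tfrac\kappa2\sqrt{n/k}\ \ (k>n).$$
For $K\ge n$ we have $\sum_{k\le K}r_k\le\kappa\sqrt{nK}$. So (8) applies with $m=\sqrt{n/K}$ and gives $M_K\ge\rho\sqrt{nK}-40$.

Let $K_1=\lfloor e^\lambda n\rfloor$. The prices are constant up to $n$ and nonincreasing throughout. By summation by parts, the left side of (9) at $K_1$ is a nonnegative combination of $M_n,\dots,M_{K_1}$. It is therefore at least
$$\kappa(\rho n-40)+\sum_{k=n+1}^{K_1}r_k\,\rho\sqrt n\,\big(\sqrt k-\sqrt{k-1}\big)\ \ge\ \kappa(\rho n-40)+\frac{\rho\kappa n}{4}\sum_{k=n+1}^{K_1}\frac1k .$$
The right side is at most $\kappa n+2K_1\le\kappa n(1+2/\lambda)$. Letting $n\to\infty$ gives $\rho(1+\lambda/4)\le1+2/\lambda$, and so $1/\rho\ge\lambda/4$. ∎

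## C Proof of the Level Tracking Lemma

We prove Lemma 1 both for the curve (4) and, with no upper limit on $t$, for the curve (7). Write
$$f_t=F(t)-F(t-1),\qquad\beta_t=f_t/F(t),\qquad h_t=(1-z_{t-1}/\Delta)_+,\qquad q_t=(p_t-p_{t-1})X_t .$$
For both curves $f_t\le1-\zeta$. Both are log-concave, so $\beta_t$ is nonincreasing. Also $F(t-1)/F(t)\ge(1-1/t)^{4/3}$, so $\beta_t\le4/(3t)$.

**Step 1 (The rule never falls behind).** We have $z_{t_0}=0$. If $z_{t-1}\ge0$, then $0\le1-h_t\le z_{t-1}/\Delta$, and therefore
$$p_{t-1}X_t-F(t)=z_{t-1}-(1-h_t)f_t\ge0,\qquad z_t=z_{t-1}-(1-h_t)f_t+q_t\ge0. \tag{11}$$
By induction (11) holds for all $t>t_0$. In particular $\ell_t\le f_t$ and $X_t\le F(t)\le t$.

If $m$ is as in (ii), the supporting lines give $E_u\ge mQ_u$ for $t_0\le u\le t$. Thus $mp_t\le1$ and $X_t\ge F(t)/p_t\ge mF(t)$. Since $X_{t_0}\le t_0$, claim (ii) follows. Both claims are immediate for $t\le t_0$, so assume $t>t_0$ from now on.

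**Step 2 (Bounded increments).** Evaluating the supporting line at $0$ and at $1$ gives
$$r_t\le\frac{2B}{1-\ell_t}\le D,\qquad1\le e_t\le B\,\frac{1+\ell_t}{1-\ell_t}\le D. \tag{12}$$
Since $p_t-p_{t-1}\le r_t/E_t$ and $X_t\le t\le E_t$, we have $0\le q_t\le D$. Hence $|z_t-z_{t-1}|\le D$.

Let $\Theta(z)=\int_0^z(1-y/\Delta)_+\,dy$. For $z\ge0$ it takes values in $[0,\Delta/2]$, and its derivative is $(1/\Delta)$-Lipschitz. By (11),
$$h_tq_t=h_t(1-h_t)f_t+h_t(z_t-z_{t-1})\le\frac{f_t}4+\Theta(z_t)-\Theta(z_{t-1})+\frac{D^2}{2\Delta}. \tag{13}$$

**Step 3 (Charging the spending to income).** We have $\sum_{s\le t}\phi_s(\ell_s)=E_t-S_t$, where $S_t=\sum_{t_0<s\le t}r_s\ell_s$.

Let $U_s=Q_s/p_s$, so that $U_s\le E_s\le Ds$. The sequence $U_s$ is nondecreasing. This is clear if $p_s=p_{s-1}$, and otherwise $U_s=E_s\ge U_{s-1}$. Using $p_{s-1}X_s\ge F(s)$ from (11),
$$r_s\ell_s=f_sh_s\Big(U_s-U_{s-1}+U_s\frac{p_s-p_{s-1}}{p_{s-1}}\Big)\le f_s(U_s-U_{s-1})+U_s\beta_sh_sq_s .$$
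Put $a_{t_0+1}=U_{t_0+1}$, and $a_s=U_s-U_{s-1}$ for later $s$. These numbers are nonnegative with partial sums $U_s$, so
$$S_t\le\sum_{s=t_0+1}^ta_s\Big(f_s+\sum_{u=s}^t\beta_uh_uq_u\Big).$$

Now insert (13). Since $\beta_u$ is nonincreasing, summation by parts gives
$$\sum_{u=s}^t\beta_u\big(\Theta(z_u)-\Theta(z_{u-1})\big)\le\beta_s\Delta/2 .$$
Also $\beta_sf_s/4\le\beta_s\Delta/2$. Therefore
$$S_t\le\underbrace{\sum_sa_s\Big(f_s+\frac14\sum_{u=s+1}^t\beta_uf_u\Big)}_{\text{Part A}}+\underbrace{\Delta\sum_sa_s\beta_s+\frac{D^2}{2\Delta}\sum_uU_u\beta_u}_{\text{Part B}},$$
where the unmarked sums run over $(t_0,t]$.

**Step 4 (Part B).** From $U_s\le Ds$ and summation by parts, $\sum_sa_s/s\le D(1+\ln t)$. With $\beta_u\le4/(3u)$ and $\Delta=D^3/\zeta$,
$$\text{Part B}\le\tfrac43D\Delta(1+\ln t)+\tfrac23\zeta t .$$

**Step 5 (Part A for the curve (4)).** For $s\le T$ we have $f_s\le\frac43\rho(s/T)^{1/3}$ and
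$$\frac14\sum_{u=s+1}^T\beta_uf_u\le\frac49\rho T^{-1/3}\int_s^Tu^{-2/3}\,du=\frac43\rho\big(1-(s/T)^{1/3}\big).$$
For $u>T$ we have $f_u=\rho$ and $\beta_u=1/u$, and $\sum_{T<u\le\Gamma T}1/u\le\ln\Gamma$. So every bracket in Part A is at most $\rho R_\Gamma=1-\zeta$. It follows that Part A is at most $(1-\zeta)E_t$.

**Step 6 (Part A for the curve (7)).** Here Part A is at most $\rho E_t+\frac\rho4\sum_{u\le t}E_u/u$. Since $\ell_u\le1/2$, inequality (12) gives $1\le e_u\le3B$.

Put $A=E_t-t$ and $\lambda=\lambda(B)$. Then $E_u-u\le\min\{3Bu,A\}$ for $u\le t$, so
$$\sum_{u\le t}\frac{E_u}u\le t+A\Big(1+\ln\frac{3Bt}A\Big)\le t+A(\lambda+\ln3)+\lambda t\le(\lambda+\ln3)E_t .$$
The middle step uses $B=\lambda e^\lambda$ and $1+\ln y\le y$ at $y=\lambda t/A$. The final bound is immediate if $A=0$. As $1+\frac14\ln3<2$, Part A is again at most $(1-\zeta)E_t$.

**Step 7 (Conclusion).** Since $E_t\ge t$,
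$$E_t-S_t\ge\tfrac13\zeta t-\tfrac43D\Delta(1+\ln t).$$
The right side is at least $-C$ for some $C\ge0$ depending only on $B$ and $\zeta$. In particular, $C$ does not depend on $t_0$ or $T$. ∎

## D Proof of Theorems 2 and 3(a)

Let $R=R_\Gamma$ for Theorem 2 and $R=2+\lambda(B)/4$ for Theorem 3(a). In both cases $\rho=(1-\zeta)/R$. Take $\zeta<\alpha/(13R)$. We choose the other constants in the order $n_0,n,b,k_0,t_0$.

**Step 1 (The error of one window).** Let $\bar c_t$ be the average of the true tables over window $t$. Let $\mathcal A_t$ be the event that its pilot gives
$$(1-\zeta)J\le\widehat J\le J/(1-\zeta)\quad\text{on }\mathcal W.$$
This event holds if all ratios $\widehat\sigma_i^2/\sigma_i^2$ lie in $[(1-\zeta)^{1/2},(1-\zeta)^{-1/2}]$. Given counts of at least two, these ratios are normalized chi-square variables. Each pilot episode visits each pair with probability at least $\gamma w^u_{\min}$. We can therefore fix $n_0$, independently of $\mu$ and $\sigma$, so that $\mathcal A_t$ fails with probability at most $\zeta/(8B)$ given the past.

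With sums over the episodes of the window, define
$$\xi_t=\max_{w\in\mathcal W}|g_{\widetilde c_t}(w)-g_{\bar c_t}(w)|+\Big(\max_{w\in\mathcal K_t}g_{\bar c_t}(w)-\frac1n\sum_kg_k(y_k)\Big)_++2B\,\mathbf 1\{\mathcal A_t^c\}.$$
Then $0\le\xi_t\le6B$.

Given the past, $\widehat c_k$ has mean $c_k$ and $\mathbb E\|\widehat c_k\|^2\le2|\mathcal I|/(\gamma w^u_{\min})$. Martingale differences are orthogonal, and projection onto $\mathcal C$ does not increase the distance to $\bar c_t\in\mathcal C$. So the first term of $\xi_t$ has conditional mean $O(n^{-1/2})$.

For the second term, note that $n\,g_{\bar c_t}(w)-\sum_kg_k(y_k)=B\sum_k\langle c_k,w-y_k\rangle$. The pilot contributes at most $Bn_0$. Over the other episodes,
$$\sum_k\langle c_k,w-y_k\rangle\le\sum_k\langle\widehat c_k,w-y_k\rangle+\|w\|\,\Big\|\sum_k(c_k-\widehat c_k)\Big\|+\Big|\sum_k\langle c_k-\widehat c_k,y_k\rangle\Big| .$$
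After maximizing over $w\in\mathcal K_t$, each term on the right has conditional mean $O(\sqrt n)$. For the first this is the gradient ascent bound, and for the others it is orthogonality.

We can thus fix $n\ge n_0/\zeta$ such that $\mathbb E[\xi_t\mid\text{past}]\le\zeta/2$. The definition of $\xi_t$ gives
$$\frac1n\sum_kg_k(y_k)\ge\phi_t(\ell_t)-\xi_t, \tag{14}$$
$$\frac1n\sum_{k\text{ non-pilot}}J(y_k)\ge\ell_t-2\zeta-\xi_t, \tag{15}$$
$$\phi_t\big((1-\zeta)J(w)\big)\ge g_{\bar c_t}(w)-\xi_t\quad\text{for all }w\in\mathcal W. \tag{16}$$
On $\mathcal A_t$, (15) and (16) follow from the comparison of $\widehat J$ with $J$. Off $\mathcal A_t$ they hold because $\xi_t\ge2B\ge2$.

**Step 2 (The good event).** Let $\theta=\zeta/(9B^2)$. By Hoeffding's lemma, $\exp\big(\theta\sum_{s\le t}(\xi_s-\zeta)\big)$ is a supermartingale. By Ville's inequality, the event
$$\mathcal E=\Big\{\sum_{s\le t}\xi_s\le\zeta t+b\ \text{ for all }t\Big\}$$
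fails with probability at most $e^{-\theta b}$. Choose $b$ so that this is at most $\min\{\delta,\ \zeta\gamma w^u_{\min}\}$.

**Step 3 (Safety).** By (6),
$$g_k(w_k)\ge(1-3\zeta-\gamma)\,g_k(y_k)+2\zeta .$$
On $\mathcal E$, inequality (14) and Lemma 1(i) show that the total surplus after $t$ windows is at least
$$k_0+n\big(2\zeta t-C-\zeta t-b\big)\ge k_0-n(C+b).$$
Inside a window it falls by at most $nB$, and baseline episodes only increase it. With $k_0=\lceil n(C+b+B)\rceil$, constraint (1) holds on $\mathcal E$ after every episode. So SaLT is $\delta$-safe.

**Step 4 (The oracle's level is nearly affordable).** Fix a large $K$, with $K\in[K_0,\Gamma K_0]$ in the case of Theorem 2. Let $t$ be the number of windows completed by episode $K$. Then $nt=K-O(1)$ and $F(t)=\rho t$.

Let $w^*$ attain (2), and put $J^*=J(w^*)\in[\alpha,1]$. The policy $w^*$ is safe at every prefix, and it earns at most $Bk_0$ in the first $k_0$ episodes. Hence
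$$\sum_{s\le u}g_{\bar c_s}(w^*)\ge-Bk_0/n\qquad\text{for all }u\le t.$$
Let $m=(1-2\zeta)(1-\zeta)J^*$. By concavity and $\phi_s(0)\ge1$,
$$\phi_s(m)\ge2\zeta+(1-2\zeta)\,\phi_s\big((1-\zeta)J^*\big).$$
With (16), this gives on $\mathcal E$
$$\sum_{s\le u}\phi_s(m)\ge\zeta u-b-Bk_0/n .$$
The right side is nonnegative for $u\ge t_0:=\lceil(b+Bk_0/n)/\zeta\rceil$. Lemma 1(ii) now yields
$$\sum_{s\le t}\ell_s\ge\rho mt-t_0\ge(J^*/R-4\zeta)\,t-t_0. \tag{17}$$

**Step 5 (Visit counts).** Call the non-pilot episodes of the $t$ windows *retained*. Let $W$ be the sum of $w_k$ over them, and let $N$ be their vector of visit counts. The function $J$ is nondecreasing, homogeneous and superadditive. So (6), (15) and (17) give, on $\mathcal E$,
$$J(W)\ge(1-4\zeta)\,n\big[(J^*/R-7\zeta)\,t-t_0-b\big].$$

Each $N_i-W_i$ is a sum of bounded martingale differences, and always $W_i\ge\gamma w^u_{\min}(n-n_0)t$. By Azuma's inequality, the event
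$$\mathcal E'=\{N_i\ge(1-\zeta)W_i\text{ for all }i\}$$
fails with probability exponentially small in $K$. For large $K$, uniformly in $c$ and $\mu$,
$$J(N)\ge(J^*/R-13\zeta)K\ \text{ on }\mathcal E\cap\mathcal E',\qquad J(N)\ge\tfrac12\gamma w^u_{\min}K\ \text{ on }\mathcal E'.$$
The second bound uses $J(\mathbf 1)\ge1$, where $\mathbf 1$ is the all-ones vector.

**Step 6 (The MSE).** Rewards from retained episodes never influence the algorithm's choices. Conditionally on everything else, they are therefore independent with their original laws.

On $\mathcal E'$ the conditional MSE is exactly $\mathcal V(N)=\mathcal V_{\min}/J(N)$. Off $\mathcal E'$ it is at most $L^2+\sum_id_i^2\sigma_i^2$. Recall that $\mathcal L_K^*=\mathcal V_{\min}/(KJ^*)$ and $\mathbb P(\mathcal E^c)\le\zeta\gamma w^u_{\min}$. Thus, uniformly in $c$ and $\mu$,
$$\frac{\mathcal L_K}{\mathcal L_K^*}\le\frac{J^*}{J^*/R-13\zeta}+2\zeta+o(1)\le\frac{R}{1-13\zeta R/\alpha}+2\zeta+o(1).$$
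For small enough $\zeta$, the limit of the right side is at most $R+\varepsilon$. This proves Theorems 2 and 3(a). ∎
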